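# The Spectrum of Instability in Diffusion ODEs: An Exact Law for Inaccurate Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverting an image through the probability-flow ODE and regenerating it can produce a visibly different image. Zhang et al. (2025) attribute this to instability of the generation map, measured by the geometric mean of the singular values of its Jacobian. That leaves open how many directions are unstable, how unstable they are, and what error results.

We answer these questions for a model with a Gaussian of width $w$ on each of $m\ge n$ random training images of norm $\sqrt n$ in $\mathbb R^n$. For an unseen image of the same norm, the instability occupies only $K\approx\sqrt{2n\log(m/\sqrt n)}$ directions. The singular value of rank $\tau K$ is $w\exp((\psi(\tau)+o(1))B)$, where $B=n/(w^2K)$ and $\psi(\tau)=\tau-1-\log\tau$. The same function governs the nonlinear error: a random latent error of size $\eta$ produces a per-pixel error $\mathcal R$ with $\psi(\mathcal R)\approx\log(1/\eta)/B$. The residual is asymptotically a multiple of a single training image. We also find the optimal threshold for the geometric mean.

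## 1 Introduction

Many editing methods map a real image to noise with the probability-flow ODE (PF-ODE) and then run the ODE back [1]. Zhang et al. [2] observed that the error of this round trip correlates with the sensitivity of the generation map. They explain it by sparsity: a model concentrated near its training images must expand volume greatly to reach an unseen image.

Their analysis has two quantitative parts. Their Theorem 4.3 asserts that the geometric mean of the singular values exceeds a threshold of the form $w\exp(\Theta(1/w))$, where $w$ is the width of the modes. Their Theorem 3.1 bounds from below an *upper bound* on the reconstruction error. The first does not say how the expansion is shared among directions, and the second does not show that any error occurs.

We determine how far both conclusions can be strengthened for random training sets with at least as many images as pixels.

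1. **Spectrum (Theorem 3.1).** We find the number of unstable directions and the limit shape of their singular values, with exact constants.
2. **Error (Theorem 3.2).** We prove a lower bound on the reconstruction error itself and a matching upper bound. For fixed $w$, a fixed target accuracy requires $n^{1/2+o(1)}$ correct bits per coordinate of the inverted noise.
3. **Threshold (Theorem 4.1).** The geometric mean is $w\exp((1+o(1))/(2w^2))$, while the largest singular value is $w\exp(n^{1/2+o(1)}/w^2)$. This also holds for images drawn uniformly from the pixel cube.

**Mechanism of the square-root law.** Inversion repeatedly subtracts the training images most correlated with the current point. It levels the largest correlations, so that a growing group of training images becomes almost exactly tied. There is only time to level about $\sqrt{n\log m}$ of them, and nearly all the volume change falls on those few directions. Regeneration must release the tied images in the opposite order. If a perturbation breaks the tie early, one image wins and is added to the output for the remaining time.

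**Main organization.** Section 2 fixes the model. Section 3 states the spectrum and the error law, and Section 4 gives the optimal probabilistic guarantee. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 The diffusion model and its probability-flow ODE

For training images $a_1,\dots,a_m\in\mathbb R^n$, let
$$\pi_{\rm gen}=\frac1m\sum_{i=1}^m\mathcal N(a_i,w^2I).$$
This is the mixture of Gaussian neighbors of [2], with equal weights and widths and with each neighborhood shrunk to a point.

Let $X\sim\pi_{\rm gen}$ and $Z\sim\mathcal N(0,I)$ be independent, and put $X_t=(1-t)X+tZ$. The PF-ODE is $\dot x_t=\mathbb E[Z-X\mid X_t=x_t]$. The generation map $G$ sends $x_1$ to $x_0$.

Put $\varsigma_t^2=(1-t)^2w^2+t^2$. Given component $i$, we have $X_t=(1-t)a_i+\varsigma_t\xi$ with $\xi$ standard Gaussian, and the conditional velocity is $-a_i+\dot\varsigma_t\xi$. In the variables $s=w(1-t)/\varsigma_t$ and $u=wx_t/\varsigma_t$, the ODE therefore becomes
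$$u'(s)=\sum_ip_ia_i,\qquad p_i=\frac{e^{\beta s\ell_i}}{\sum_ke^{\beta s\ell_k}},\qquad \ell_i=\langle u,a_i\rangle-\frac s2(|a_i|^2-n),\tag{1}$$
where $\beta=w^{-2}$. Generation runs from $u(0)=wz$ to $u(1)=G(z)$. We call $\ell_i$ the *alignment* of image $i$.

### 2.2 Measures of instability

For an image $x$, let $z=G^{-1}(x)$, and let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $J_G(z)$. In the terminology of [2], $\sigma_1$ is the largest intrinsic instability coefficient and $\bar{\mathcal E}_G(z)=(\prod_i\sigma_i)^{1/n}$ is the geometric average. The reconstruction error of an approximate inverted noise $\hat z$ is
$$\mathcal R=|G(\hat z)-x|/\sqrt n .$$

### 2.3 Setting

Throughout, $n\to\infty$ and $n\le m\le\exp(n^{o(1)})$. The width $w\in(0,1]$ may be constant or may tend to zero at any rate. "With high probability" means with probability tending to one. We consider two data models.

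**Assumption A (Normalized images).** The $a_i$ are independent and uniform on the sphere of radius $\sqrt n$. The image $x$ is any deterministic vector with $|x|\asymp\sqrt n$.

**Assumption B (Independent pixels).** All pixels of $x,a_1,\dots,a_m$ are independent copies of a fixed bounded random variable with mean zero and variance one.

After centering and scaling, Assumption B includes the uniform distribution on $[0,1]^n$.

## 3 The spectrum of instability and the resulting reconstruction error

Define
$$K=\frac{n\sqrt{2\log(m/\sqrt n)}}{|x|},\qquad B=\frac n{w^2K},\qquad \psi(\tau)=\tau-1-\log\tau .$$
The function $\psi$ is a decreasing bijection from $(0,1]$ to $[0,\infty)$.

### 3.1 Number and strength of the unstable directions

**Theorem 3.1 (Limit shape of the spectrum).** *Under Assumption A:*

1. *For each fixed $\tau\in(0,1)$, in probability,*
$$B^{-1}\log\big(\sigma_{\lceil\tau K\rceil}/w\big)\to\psi(\tau).$$
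2. *For each fixed $\nu>1$, with high probability $w\le\sigma_i\le(1+n^{-1/3})w$ for all $i>\lceil\nu K\rceil$.*
3. *With high probability, $\log(\sigma_1/w)\asymp B\log n$.*

If $w$ is bounded away from one, then $(1+o(1))K$ singular values exceed one. All but $o(K)$ of the others are asymptotic to $w$, the value for a single Gaussian.

### 3.2 An exact law for the reconstruction error

**Theorem 3.2 (Error law).** *Suppose Assumption A holds, $0<\eta\le1/n$, and $\log(1/\eta)/B\to b\in[0,\infty)$. Let $\tau\in(0,1]$ solve $\psi(\tau)=b$. Consider the ball of latents $\{\hat z:|\hat z-z|\le\eta\sqrt n\}$.*

1. *With high probability, every $\hat z$ in the ball has $\mathcal R\le\tau+o(1)$.*
2. *If $\hat z$ is uniform in the ball, then with high probability there is an index $I$ such that*
$$|G(\hat z)-x-\tau a_I|=o(\sqrt n).$$
*In particular, $\mathcal R\to\tau$ in probability.*

A random latent error is therefore asymptotically as harmful as the worst one. With $o(B)$ bits of precision, a training image is superimposed on $x$ at full strength. For large $b$, the law reads $\mathcal R\approx e^{-1}\eta^{1/B}$, so each halving of the error costs about $B$ more bits per coordinate.

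To illustrate the scale, take $n=2^{18}$, $m=10^9$, $|x|=\sqrt n$ and $w=1/2$. The leading terms give about 2,800 unstable directions, and about 770 bits for $\mathcal R=0.1$. These figures are not finite-dimensional guarantees.

**Intuitive explanations.** At time $s$, about $j=(1-s)K$ nearly orthogonal images are tied. Their covariance has about $j$ eigenvalues close to $n/j$. The direction of rank $\tau K$ leaves the tie at time $1-\tau$, having accumulated the exponent
$$\int_0^{1-\tau}\beta s\,\frac{n}{(1-s)K}\,ds=B\psi(\tau).$$
A perturbation breaks the tie when this integral reaches $\log(1/\eta)$. The remaining time $\tau$ is spent moving along one training image.

## 4 The optimal probabilistic guarantee on instability

Following [2], let $\mathcal P_M$ be the probability that $\bar{\mathcal E}_G(G^{-1}(x))>M$. Here the probability also includes the draw of the training set.

**Theorem 4.1 (Sharp threshold and square-root exponent).** *Under either Assumption A or Assumption B, and for each fixed $\varepsilon>0$, with high probability*
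$$\bar{\mathcal E}_G(z)=w\exp\left(\frac{1+O(\sqrt{(\log m)/n})}{2w^2}\right),\qquad n^{1/2-\varepsilon}\le w^2\log\frac{\sigma_1}{w}\le n^{1/2+\varepsilon}.$$
*Hence $\mathcal P_M\to1$ if $M\le we^{(1-\varepsilon)/(2w^2)}$, and $\mathcal P_M\to0$ if $M\ge we^{(1+\varepsilon)/(2w^2)}$.*

In these models the exponent $1/w$ of [2] can thus be raised to $1/w^2$ and no further. For fixed $w$, the geometric average stays bounded while $\sigma_1$ grows faster than every power of $n$.

The proof does not use the bound $\mathcal P_M\ge1-\epsilon-\delta$ of [2], in which $\delta$ is the probability that $|z|^2>2n+3\sqrt{2n}$. Estimate (A4) below gives $|wz-x|\le n^{1/4+o(1)}$. The inverted noise is essentially $x/w$, so $\delta\to1$ for small $w$ and that bound gives no information here.

## 5 Related works

The question, the sparse model and the use of volume expansion come from Zhang et al. [2], who keep $m$ bounded. Zhan et al. [3] give Grönwall-type upper bounds on reconstruction error. Staniszewski et al. [4] observe that inverted latents retain image structure, and Min et al. [5] connect inversion failures to the singularity of the score at small noise.

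The map $G$ is the heat-flow transport of Kim and Milman [6]. Theorems 2 and 3 of Mikulincer and Shenfeld [7] give $w\le\sigma_i\le w\exp(d^2/(8w^2))$, where $d$ is the diameter of the training set. The upper bound is attained by a two-point mixture. In our setting its exponent has order $n/w^2$, whereas the true exponent at an unseen image is $n^{1/2+o(1)}/w^2$. Salmona et al. [8] bound from below the global Lipschitz constant of generators of multimodal laws. Lobashev et al. [9] compute a Lyapunov exponent between two modes on the line.

Ventura et al. [10] and Achilli et al. [11] study spectra of the score Jacobian at a fixed time. Biroli et al. [12] analyze collapse onto training points along typical sampling trajectories. We study the Jacobian of the whole flow along the atypical trajectory ending at an unseen image. We know of no earlier determination of this spectrum or of the resulting error.

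Motion along ties between nearest points is familiar from the flow complex of Giesen and John [13]. Our comparison with that motion uses the standard monotonicity argument for convex gradient flows [14].

## 6 Conclusion

For a smoothed random training set, the instability at an unseen image is confined to about $\sqrt{n\log m}$ directions. One explicit function describes both their singular values and the error caused by imprecise inverted noise.

**Limitations.** The results concern the exact velocity field of a Gaussian mixture, and trained networks may behave differently. The limit shape and error law require Assumption A, and $\log(\sigma_1/w)$ is determined only up to a constant factor. The error lower bound is for random perturbations of the exact inverse. It does not cover the deterministic error of a particular solver, or methods that deliberately choose another latent.

**Broader impacts.** In this model, a failed reconstruction reveals a training image through its residual. Whether trained models leak data in this way is an empirical question.

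## Appendix: Detailed proofs

We take $n$ large and write $X\lesssim Y$ for $X\le n^{o(1)}Y$. Besides standard concentration inequalities, we use three published facts.

- **(F1)** [15, Theorem 4.6.1] Consider an $n\times k$ matrix, $k\le n$, with i.i.d. centered, unit-variance sub-Gaussian entries. With probability at least $1-2e^{-t^2}$, all its singular values are $\sqrt n+O(\sqrt k+t)$.
- **(F2)** [16, Chapter VIII] A sum of $n$ independent, centered, uniformly bounded variables with total variance $V\asymp n$ exceeds $y\sqrt V$ with probability $(1+o(1))\bar\Phi(y)$, uniformly for $0\le y\le n^{1/7}$. Here $\bar\Phi$ is the standard Gaussian tail.
- **(F3)** [17] The decreasing order statistics of $m$ independent standard exponentials are $e_i=\sum_{l=i}^m\xi_l/l$, with $\xi_l$ independent standard exponentials.

### A.1 Basic estimates

Let $A$ have columns $a_i$, and put $E=A^\top A-nI$ and $c=A^\top x$. Along a solution of (1), write
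$$H=\max_i\ell_i,\qquad p_*=\max_ip_i,\qquad S=\sum_ip_ia_ia_i^\top,\qquad C=S-u'u'^\top .$$
The matrix $Y(s)=\partial u(s)/\partial u(0)$ satisfies $Y'=\beta sCY$ and $J_G=wY(1)$. Since $C\succeq0$, the propagator over any time interval has all singular values at least one. Integrating gives
$$Y(s)=I+\sum_ia_i\gamma_i(s)^\top,\qquad\gamma_i(s)=\nabla_{u(0)}\!\int_0^sp_i\,dr=\int_0^s\beta r\,p_iY^\top(a_i-u')\,dr.\tag{A1}$$

Under either assumption, a union bound gives $\mu\asymp\sqrt{n\log m}$ such that, with high probability, all $|E_{ik}|$ and $|c_i|$ are at most $\mu/2$. On this event every trajectory satisfies, for almost every $s$,
$$|\ell_i'-np_i|\le\mu,\qquad \max\{\|C\|,|u'|^2\}\le\|S\|\le np_*+\mu\le H'+2\mu.\tag{A2}$$
Indeed, $\ell_i'=np_i+(Ep)_i-E_{ii}/2$. Also, $S$ has the same norm as $P^{1/2}(nI+E)P^{1/2}$ with $P=\operatorname{diag}p$, and $\|P^{1/2}EP^{1/2}\|_F\le\mu$. Finally, an index maximizing $\ell_i$ also maximizes $p_i$.

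Since $\operatorname{tr}C=n-|u'|^2+O(\mu)$, Liouville's formula gives
$$\log\det Y(s)=\beta\int_0^sr(n-|u'|^2)\,dr+O(\beta\mu).\tag{A3}$$

From now on, $u$ is the trajectory with $u(1)=x$. Hats mark other trajectories. We have $|\ell_i(1)|\le\mu$ for all $i$. Some index has $\int_0^1p_i\le1/m\le1/n$, so $H(0)\ge-2\mu-1$. By (A2), (A3) and Cauchy–Schwarz,
$$\int_0^1(np_*+\mu)\,ds=O(\mu),\qquad\log\det Y(1)=\frac{\beta n}2+O(\beta\mu),\qquad\sup_s|u(s)-x|\lesssim n^{1/4}.\tag{A4}$$

### A.2 Proof of Theorem 4.1

The formula for $\bar{\mathcal E}_G$ and the upper bound on $\sigma_1$ follow from (A2) and (A4). Under Assumption A, the lower bound follows from Theorem 3.1, proved below. So assume B, and take $\varepsilon<1/4$.

Split $[1/2,1]$ into $\lceil n^\varepsilon\rceil$ equal intervals. By (A4), one of them, $J$, satisfies
$$\int_J(np_*+\mu)\,ds\lesssim n^{1/2-\varepsilon}.$$
Put $k=\lceil n^{1/2+\varepsilon}\rceil$ and define $y$ by $m\bar\Phi(y)=2k$. Then $y\to\infty$ and $y=n^{o(1)}$.

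Fix a left endpoint $s$ of the partition. Given $x$, the variables $c_i-sE_{ii}/2$ are i.i.d. sums of independent bounded centered terms. With high probability over $x$, their variance satisfies $V\asymp n$ for all $s$, because $|x|^2\sim n$ and $\sum_lx_l=o(n)$. Put $\chi=\sqrt V/y=n^{1/2-o(1)}$. By (F2) and Chernoff's bound, at least $k$ of these variables exceed $y\sqrt V$, and at most $50k$ exceed $y\sqrt V-3\chi$. This holds simultaneously for all left endpoints, so we may take $s$ to be that of $J$.

By (F1) and a union bound, every set of $k$ columns of $A$ has operator norm at most $\sqrt{2n}$. Since $k\chi^2>2n|u(s)-x|^2$, fewer than $k$ indices have $|\langle u(s)-x,a_i\rangle|>\chi$. Hence $H(s)\ge y\sqrt V-\chi$, and all but $51k$ indices satisfy $\ell_i(s)\le H(s)-\chi$.

On $J$, every alignment moves by $o(\chi)$, so these indices have $p_i\le e^{-\beta\chi/4}$ throughout $J$. Propagators within $J$ have norm $e^{o(\beta\chi)}$. By (A1) started at time $s$, the propagator $Y_J$ is within $1/n$ of the identity plus a matrix of rank at most $51k$. With (A3) and (A4), this gives
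$$\beta n^{1-\varepsilon}/5\le\log\det Y_J\le51k\log\|Y_J\|+1.$$
The propagators before and after $J$ have no singular value below one. Thus $\log\|Y(1)\|\ge\log\|Y_J\|=\Omega(\beta n^{1/2-2\varepsilon})$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.3 A water-filling description of inversion

Assume A from here on, and label the images so that $c_1>\dots>c_m$. Put $F(y)=\sum_i(c_i-y)_+$. Define the level $\theta(s)\le c_1$, the number of tied images, and the release times by
$$F(\theta(s))=n(1-s),\qquad j(s)=\#\{i:c_i>\theta(s)\},\qquad s_i=(1-F(c_i)/n)_+ .$$
Then $\theta'=n/j$ almost everywhere, and $i\le j(s)$ exactly when $s<s_i$. Set
$$\lambda(s)=\beta\int_0^s\frac{rn}{j(r)}\,dr=\beta\int_0^s(\theta(s)-\theta(r))\,dr,\qquad\lambda_i=\lambda(s_i)=\beta\int_0^1(c_i-\theta(r))_+\,dr .$$
Exchanging sum and integral gives
$$\sum_i\lambda(\min\{s_i,s\})=\beta ns^2/2.\tag{A5}$$
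Fix $\nu>1$, and put $N=\lceil\nu K\rceil$ and $g=\theta(0)-c_N$. Let $E_N$ be the leading $N\times N$ block of $E$.

**Lemma A.1.** *With high probability, the following hold.*

*(a) Uniformly in $s$, $j(s)=(1-s+o(1))K$. Moreover $g\asymp n/K$, and each interval of length $n^{-0.01}$ contains $O(Kn^{-0.01})$ positive release times.*

*(b) $c_1-c_N=O(\frac nK\log n)$, and $c_k-\theta(1/2)=\Omega(\frac nK\log n)$ for $k\le n^{0.48}$.*

*(c) $\|E_N\|\lesssim n^{3/4}$, and $|\sum_{k\le j}E_{ik}|\lesssim\sqrt{nj}$ for all $i\le m$ and $j\le N$.*

*Proof.* Before ordering, $y_i=c_i/|x|$ has density proportional to $(1-y^2/n)^{(n-3)/2}$. For $y\to\infty$ with $y=o(\sqrt n)$, its tail $T$ satisfies $-T'/T\sim y$ and $-\log T\sim y^2/2$.

Apply (F3) to $e_i=-\log T(y_i)$. Kolmogorov's inequality shows that $\max_i|e_i-\log(m/i)|$ is bounded in probability. By the mean value theorem, uniformly for $i\le N$,
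$$\frac{i(c_i-c_{i+1})}n=\frac{\alpha_i\xi_i}K,\qquad\alpha_i=(1+o(1))\sqrt{\frac{\log(m/\sqrt n)}{\log(m/i)}}\in[1/2,2].$$
Here $\alpha_i\to1$ uniformly for $\sqrt n\le i\le N$, and $\sqrt n=o(K)$. Summing gives $F(c_j)/n=j/K+o(1)$ uniformly for $j\le N$, which yields the estimate of $j(s)$.

Between $c_N$ and $\theta(0)$, the function $F$ changes by $(\nu-1+o(1))n$ and has slope of order $K$. Hence $g\asymp n/K$. By Chernoff's bound, every block of at least $n^{1/4}$ consecutive $\xi_i$ with $i\le N$ has average at least $1/2$. This gives the count of release times.

For (b), use $c_i-c_j\asymp\frac nK(e_i-e_j)$ for $i<j\le N$, together with $\theta(1/2)\le c_{\lceil K/3\rceil}$.

For (c), write $a_i=y_ix/|x|+\sqrt{n-y_i^2}\,v_i$, and note that $\max_i|y_i|\lesssim1$. Given the $y_i$, the $v_i$ are independent uniform unit vectors in $x^\perp$. They are normalized Gaussian vectors, so (F1) shows that the Gram matrix of $v_1,\dots,v_N$ is within $O(\sqrt{N/n})$ of $I$. This bounds $E_N$. Conditioning also on $v_i$, the sum $\sum_{k\le j}E_{ik}$ has mean of size $\lesssim j$ and is sub-Gaussian with variance proxy $O(nj)$. A union bound finishes the proof. ∎

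We work on this event from now on. Part (a) gives
$$\lambda(s)/B\to\psi(1-s)\quad\text{uniformly on compact subsets of }[0,1).\tag{A6}$$

**Lemma A.2 (Water-filling).** *Put $\Delta=n^{0.44}$. For all $i$ and $0\le r\le s\le1$,*
$$|\ell_i(s)-\min\{c_i,\theta(s)\}|\le\Delta,\qquad\int_r^s\|C\|\le\theta(s)-\theta(r)+\Delta.\tag{A7}$$

*Proof.* Let $p^0(s)$ be uniform on $\{1,\dots,j(s)\}$. Define
$$q(s)=\int_s^1p,\qquad q^0(s)=\int_s^1p^0=\frac{(c-\theta(s))_+}n,\qquad u^0=x-Aq^0 .$$
Then $u=x-Aq$ and $\ell=c-nq-Eq$. Likewise $\ell^0:=A^\top u^0=\min(c,\theta)-Eq^0$. By Lemma A.1(c) and Cauchy–Schwarz,
$$\sup_s|Eq^0|_\infty\le\int_0^1|Ep^0|_\infty\lesssim\int_0^1\sqrt{\theta'}\le\sqrt{\theta(1)-\theta(0)}\lesssim n^{1/4}.\tag{A8}$$

Let $h(s)=\frac1{\beta s}\log\big(\frac1m\sum_ie^{\beta s\ell_i}\big)$. Then
$$p_i=\frac1me^{\beta s(\ell_i-h)},\qquad H-\frac{\log m}{\beta s}\le h\le\langle p,\ell\rangle,\qquad h'\ge|u'|^2 .$$
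The bound $h\le\langle p,\ell\rangle$ is nonnegativity of relative entropy. The last inequality holds because $\langle p,\ell'\rangle=|u'|^2$ and power means increase with their exponent. Put $s_0=n^{-3/8}$.

*Step 1: comparison of positions.* We have $\langle p^0,\ell\rangle\le H$, and $c_i\le\theta-g$ for $i>N$. Therefore
$$\frac12\big(|u-u^0|^2\big)'=\langle p-p^0,\ell-\ell^0\rangle\ge g\sum_{i>N}p_i-\frac{\log m}{\beta s}-2|Eq^0|_\infty .$$
Integrate from $s\ge s_0$ to $1$, where $u=u^0$. This gives $|u-u^0|^2\lesssim n^{1/4}$ and $\sum_{i>N}q_i\lesssim n^{-1/4}$.

Let $d$ be the restriction of $q-q^0$ to the first $N$ coordinates. Expanding the square and using $|d|_1\le2$,
$$|u-u^0|^2\ge\frac n{2N}|d|_1^2-2\mu\sum_{i>N}q_i .$$
Hence $|q-q^0|_1\lesssim n^{-1/8}$. With (A8), we get $|Eq|_\infty\lesssim n^{3/8}$ on $[s_0,1]$.

*Step 2: comparison in each coordinate.* Choose $\kappa\lesssim n^{3/8}$ that bounds both $(\log m)/s_0$ and $|Eq|_\infty$ on $[s_0,1]$. For $s\ge s_0$, we claim
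$$(c_i-h(s)-2\kappa)_+\le nq_i(s)\le(c_i-h(s)+2\kappa)_++1/m .$$
The lower bound follows from $\ell_i\le h+\kappa$. For the upper bound, consider a time $r\ge s$ with $nq_i(r)>(c_i-h(s)+2\kappa)_+$. Then $\ell_i(r)\le h(s)-\kappa\le h(r)-\kappa$, so $p_i(r)\le m^{-2}$. Such times contribute at most $1/m$ to $nq_i(s)$, which proves the claim.

Summing over $i$ gives $F(h+2\kappa)\le F(\theta)\le F(h-2\kappa)+1$. We have $h\le h(1)\le c_1$, and $F$ has slope at most $-1$ below $c_1$. Thus, on $[s_0,1]$,
$$|h-\theta|+n|q-q^0|_\infty+|\ell-\min(c,\theta)|_\infty\lesssim n^{3/8}.\tag{A9}$$

*Step 3: times below $s_0$.* Since $\theta(s_0)-\theta(0)\lesssim n^{1/8}$,
$$\kappa':=|\ell(s_0)-\min(c,\theta(0))|_\infty+\mu s_0+3ns_0/K\lesssim n^{3/8}.$$
At most $K/2$ indices have $\int_0^{s_0}p_k>2s_0/K$. By (A2), at least $K/3$ of the first $j(0)$ alignments are therefore at least $\theta(0)-\kappa'$ throughout $[0,s_0]$.

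If $n\int_s^{s_0}p_i\ge2\kappa'$, then $\ell_i(s)\le\theta(0)-\kappa'$, and so $p_i(s)\le3/K$. Consequently $n\int_0^{s_0}p_i\le3\kappa'$ for every $i$. This extends $|\ell-\min(c,\theta)|_\infty\lesssim n^{3/8}$ to $[0,1]$. It proves the first part of (A7), and gives $|H-\theta|\lesssim n^{3/8}$.

*Step 4: comparison of velocities.* For $s\ge s_0$, (A9) gives $\sum_{i>N}p_i\le e^{-s_0g/2}\le n^{-10}$. Hence
$$|u'|^2\ge n|p|^2-\|E_N\|p_*-1,\qquad\|C\|\le np_*+\|E_N\|p_*+1 .\tag{A10}$$
By (A4), $\int_0^1\|E_N\|p_*\lesssim n^{1/4}$. Using $h'\ge|u'|^2$, (A9) and $\theta'=n|p^0|^2$, we obtain
$$n\int_{s_0}^1|p|^2\le n\int_{s_0}^1|p^0|^2+n^{3/8+o(1)} .$$
The total variation of $p^0$ in $\ell_1$ is at most $\sum_{j\le N}2/j\lesssim1$. Integration by parts and (A9) therefore give
$$n\Big|\int_{s_0}^1\langle p-p^0,p^0\rangle\Big|\lesssim n^{3/8}.$$
Together these bounds imply $\int_{s_0}^1|p-p^0|^2\lesssim n^{-5/8}$. Cauchy–Schwarz on the first $N$ coordinates gives $\int_{s_0}^1|p-p^0|_1\lesssim n^{-1/16}$. With (A8), it follows that $\int_{s_0}^1|Ep|_\infty\lesssim n^{7/16}$.

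On $[s_0,1]$, substitute $np_*\le H'+|Ep|_\infty$ into (A10). On $[0,s_0]$, use $\|C\|\le H'+2\mu$. Integrating yields
$$\int_r^s\|C\|\le H(s)-H(r)+n^{7/16+o(1)}.$$
Since $7/16<0.44$, the second part of (A7) follows. ∎

The next lemma shows that images outside the first $N$ contribute little to the Jacobian, although $Y$ is very large.

**Lemma A.3 (Untied images).** *Let $\hat u$ be a trajectory with $|\hat\ell(0)-\min(c,\theta(0))|_\infty\le2\Delta$. Suppose that, for some $T\le1$,*
$$\hat H(s)-\hat\ell_i(s)\ge\frac g2+\int_0^s\|\hat C\|\qquad\text{for all }i>N,\ s\le T.\tag{A11}$$
*Then $\|\sum_{i>N}a_i\hat\gamma_i(T)^\top\|\le n^{-1/3}$.*

*Proof.* By (A1), the matrix in question is
$$\int_0^T\beta s\sum_{i>N}\hat p_ia_i(a_i-\hat u')^\top\hat Y\,ds .$$
Put $r_0=n^{-0.45}/\beta$. Condition (A11) gives $\hat p_i\|\hat Y\|\le e^{-\beta sg/2}$. For $s\ge r_0$, the integrand therefore has norm at most $2nm\beta se^{-\beta sg/2}\le1/n$.

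On $[0,r_0]$, we claim $\hat p_*\le2/j(0)$. This holds at $s=0$. As long as it holds, (A2) shows that every alignment has moved by less than $\Delta$. The first $j(0)$ alignments are then within $6\Delta$ of $\hat H$. Hence $\hat p_*\le e^{6\beta r_0\Delta}/j(0)=(1+o(1))/j(0)$, and the claim follows by continuity.

Thus $\int_0^{r_0}\beta s\|\hat S\|\,ds\lesssim n^{-0.4}$, and $\|\hat Y\|\le2$ on this interval. By Cauchy–Schwarz, $\|\sum_{i>N}\hat p_ia_i(a_i-\hat u')^\top\|\le\|\hat S\|$. The interval $[0,r_0]$ therefore contributes $\lesssim n^{-0.4}$. ∎

### A.4 Proof of Theorem 3.1

By (A7), the trajectory $u$ satisfies (A11) with $T=1$. Hence $Y(1)$ is within $n^{-1/3}$ of the identity plus a matrix of rank at most $N$. This proves part 2.

Next, (A7) and Fubini's theorem give
$$\log\|Y(s)\|\le\beta\int_0^sr\|C(r)\|\,dr\le\lambda(s)+\beta\Delta.\tag{A12}$$
Also $p_i(s)\le\exp(-\beta s(\theta(s)-c_i-2\Delta))$, and
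$$\lambda(s)-\beta s(\theta(s)-c_i)=\beta\int_0^s(c_i-\theta(r))\,dr\le\lambda_i.\tag{A13}$$
So $p_i\|Y\|\le e^{\lambda_i+3\beta\Delta}$, and (A1) gives
$$|\gamma_i(s)|\le e^{\lambda_i+4\beta\Delta}.\tag{A14}$$
The $\lambda_i$ are nonincreasing in $i$. Removing the first $i-1$ rank-one terms in (A1) shows that
$$\sigma_i/w\le1+\sqrt n\sum_{l\ge i}|\gamma_l(1)|\le e^{\lambda_i+5\beta\Delta}.$$

The determinant forces these upper bounds to be nearly attained. The deficits $\lambda_i+5\beta\Delta-\log(\sigma_i/w)$ are nonnegative. By (A4), (A5) and part 2, their sum over $i\le N$ is at most
$$5N\beta\Delta+O(\beta\mu)+n^{2/3}\lesssim\beta n^{0.94}.$$
Put $k=\lceil n^{0.47}\rceil$. Among any $k$ consecutive indices up to $N$, one has deficit $\lesssim\beta n^{0.47}$, which is $o(B)$. By monotonicity, uniformly for $i\le K$,
$$\lambda_{i+k}-o(B)\le\log(\sigma_i/w)\le\lambda_i+o(B).$$

For $i=\lceil\tau K\rceil$, both $s_i$ and $s_{i+k}$ tend to $1-\tau$, so (A6) proves part 1. For $i=1$, use $\lambda_1\le\beta(c_1-c_N)$ and $\lambda_{k+1}\ge\frac\beta2(c_{k+1}-\theta(1/2))$. Lemma A.1(b) then proves part 3. ∎

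### A.5 Proof of Theorem 3.2

Take $\nu=2$. The perturbed trajectories start in the ball $Q$ of radius $\varrho=w\eta\sqrt n$ around $u(0)$. We choose a short window $[s_-,s_+]$ and show that the tie survives until $s_-$ and is usually broken by $s_+$.

- **Fine case:** $\log(1/\eta)\ge\lambda(n^{-0.01})+3\beta\Delta$. Define $s_-$ by $\lambda(s_-)=\log(1/\eta)-3\beta\Delta$, and put $s_+=s_-+n^{-0.03}$.
- **Coarse case:** otherwise. Put $s_-=0$ and $s_+=n^{-0.005}$. Here $\log(1/\eta)\lesssim\beta n^{0.48}$.

By (A6), these times are well defined and $s_\pm\to1-\tau$. Put $W=\beta n(s_+^2-s_-^2)$. In the fine case, $W\ge\beta s_-n^{0.97}\ge\beta n^{0.96}$. In the coarse case, $W=\beta n^{0.99}$.

*Step 1: tracking up to $s_-$.* Suppose $|\hat u-u|\le1/(\beta n^2)$. At every point between $u$ and $\hat u$, the weights in (1) are then at most $(1+1/n)p_i$. A variance is the minimum of the second moment over all centers. The covariance at such a point is therefore at most $(1+1/n)C$, and its norm is at most $\|C\|+1$.

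In the fine case, Grönwall's inequality and (A12) now give
$$|\hat u(s)-u(s)|\le\varrho e^{\lambda(s)+2\beta\Delta}\le\sqrt ne^{-\beta\Delta}<1/(\beta n^2)\qquad(s\le s_-).$$
By continuity, the supposition holds throughout $[0,s_-]$. In the coarse case we need only $|\hat\ell(0)-\ell(0)|_\infty\le\varrho\sqrt n\le1$.

In both cases, $\hat u$ satisfies (A7) on $[0,s_-]$ with $2\Delta$ in place of $\Delta$. By (A4),
$$|\hat u(s_-)-x|=o(\sqrt n).\tag{A15}$$
Since $|\hat u'|\le\sqrt n$, this proves part 1.

*Step 2: alignments inside the window.* By (A2), a nonnegative difference between two alignments decreases at rate at most $2\mu$. Put $D=4\Delta+2\mu(s_+-s_-)$, which is $o(g)$. Throughout the window,
$$\hat H-\hat\ell_i\ge\theta(s_-)-c_i-D .\tag{A16}$$
For the same reason, each alignment with $i>N$ stays below the first $j(s_-)\asymp K$ alignments. Thus $n\hat p_i\lesssim\sqrt n$ for $i>N$, and (A2) gives
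$$(\hat H-\hat\ell_i)'\ge\|\hat C\|-n^{1/2+o(1)} .$$
Up to time $s_-$, Step 1 gives $\hat H-\hat\ell_i\ge g-6\Delta+\int_0^s\|\hat C\|$. The window loses only $o(g)$ more. Hence (A11) holds with $T=s_+$ for every starting point in $Q$.

*Step 3: the volume that can be reached.* Write the flow up to time $s_+$ as
$$y\mapsto y+\Psi(y)+\sum_{i\le N}P_i(y)a_i,\qquad P_i=\int_0^{s_+}\hat p_i,\qquad\Psi=\sum_{i>N}P_ia_i .$$
By Lemma A.3, $\Psi$ is $n^{-1/3}$-Lipschitz on $Q$. Let $\omega_i\le1$ be the oscillation of $P_i$ on $Q$. The image of $Q$ lies in the Minkowski sum of a ball of radius $(1+n^{-1/3})\varrho$ and $N$ segments of lengths $\sqrt n\,\omega_i$.

A convex body containing a ball of radius $\varrho$ has surface area at most $n/\varrho$ times its volume. Adding a segment of length $l$ therefore multiplies its volume by at most $1+nl/\varrho$. The flow is a diffeomorphism, so for a uniform starting point in $Q$,
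$$\log\mathbb E\det\hat Y(s_+)\le n^{2/3}+\sum_{i\le N}\log\big(1+n^{3/2}\omega_i/\varrho\big).\tag{A17}$$

We claim that the right side is at most $\beta ns_-^2/2+o(W)$. In the coarse case, $\omega_i\le1$ makes it $\lesssim\beta n^{0.98}$, as required.

In the fine case, $\log(1/\varrho)\le\lambda(s_-)+4\beta\Delta$. If $s_i\ge s_-$, the $i$-th term is thus at most $\lambda(s_-)+O(\beta\Delta)$. If $s_i<s_-$, split the integral $P_i$ at $s_-$ and use (A16):
$$\frac{\omega_i}\varrho\le2\sup_Q|\hat\gamma_i(s_-)|+\frac1\varrho\,e^{-\beta s_-(\theta(s_-)-c_i-D)} .$$
By Step 1 and the proof of (A14), the first summand is at most $e^{\lambda_i+O(\beta\Delta)}$. By the identity in (A13) and $\theta'\ge n/N$, the logarithm of the second is at most
$$\lambda_i+4\beta\Delta+\beta s_-D-\frac{\beta n}{2N}(s_--s_i)^2 .$$
Here $D\lesssim n^{0.47}$. When $s_--s_i\ge n^{-0.01}$, the last term has size at least $\beta n^{0.48-o(1)}$ and absorbs $\beta s_-D$. By Lemma A.1(a), only $O(Kn^{-0.01})$ indices with $s_i<s_-$ remain. Their terms $\beta s_-D$ total $\lesssim\beta s_-n^{0.96}$, which is $o(W)$. The terms $O(\beta\Delta)$ total $\lesssim\beta n^{0.94}$, which is also $o(W)$. By (A5), the main terms sum to $\beta ns_-^2/2$. This proves the claim.

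*Step 4: one image wins.* By Markov's inequality, with probability at least $1-1/n$,
$$\log\det\hat Y(s_+)\le\beta ns_-^2/2+o(W).$$
Step 1 and (A2) give $\int_0^{s_-}|\hat u'|^2\lesssim\sqrt n$. Comparing with (A3), we obtain
$$\int_{s_-}^{s_+}s\,(n-|\hat u'|^2)\,ds=o\big(n(s_+^2-s_-^2)\big).$$
So $|\hat u'(s_*)|^2\ge0.9n$ at some $s_*\in(s_-,s_+]$. By (A2), some index $I$ has $\hat p_I(s_*)>0.8$.

While $\hat p_I\ge0.8$, we have $(\hat\ell_I-\hat\ell_i)'\ge0.6n-2\mu\ge n/2$ for all $i\ne I$. Each $s(\hat\ell_I-\hat\ell_i)$ then increases, so $\hat p_I$ increases and the condition persists. Therefore
$$1-\hat p_I(s)\le m\,e^{-n(s-s_*)^2/2}\qquad(s\ge s_*).$$
Since $\log m=o(n)$ and $s_*-s_-\to0$, it follows that
$$\big|\hat u(1)-\hat u(s_-)-(1-s_-)a_I\big|=o(\sqrt n).$$
Together with (A15) and $1-s_-\to\tau$, this proves part 2. ∎
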